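\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{On the Undecidability of Delay-Independent Positivity for Neutral Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We ask which linear neutral systems are positive independently of delay, in the sense that nonnegative forcing from rest produces a nonnegative solution for every value of the delay. We prove that no algorithm can decide this. The result holds for time-invariant systems with rational coefficients and a single delay, in one fixed (large) dimension. It remains true when the undelayed matrix is Metzler, the delayed and neutral matrices are nonnegative, the neutral matrix is fixed and arbitrarily small, and the system is asymptotically stable for every delay. We also show that delay-independent external positivity is undecidable for stable retarded systems with one delay, one input and one output.
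\end{abstract}

\bigskip

\section{Introduction}
\label{sec:intro}
Linear Lyapunov functions and comparison arguments make the analysis of positive systems unusually simple. Before using them one has to know that the system at hand is positive, and for differential, difference and retarded equations this can be read off from the signs of the coefficients. This paper is about the corresponding question for equations of neutral type. We begin by fixing notation and describing what is known.

Inequalities between vectors or matrices are entrywise, $v\ll 0$ means that every entry of $v$ is negative, and $|M|$ is the matrix of moduli of the entries of $M$. We write $\one$ for a vector of ones and put $\NN=\{0,1,2,\ldots\}$. A square matrix is Metzler if it has no negative entry off the diagonal, Hurwitz if its spectrum lies in the open left half-plane, and Schur-Cohn if its spectrum lies in the open unit disc. The Metzler matrix $\tilde A$ is obtained from $A$ by taking moduli off the diagonal. The segment of a solution $x$ at time $t$ is $x_t\in C([-\tau,0],\RR^n)$.

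The retarded system
$$
\dot x(t)=Ax(t)+Gx(t-\tau)
$$
preserves nonnegativity of initial functions exactly when $A$ is Metzler and $G\geq 0$; see \cite{Haddad}. The criterion does not involve $\tau$.

Aleksandrov and Mason \cite{AM} applied linear Lyapunov-Krasovskii functionals to switched versions of the neutral system
\begin{equation}\label{eq:free}
\frac{d}{dt}\bigl(x(t)-Dx(t-\tau)\bigr)=Ax(t)+Gx(t-\tau).
\end{equation}
For one mode and the weight vector $\one$, their Theorem 4.1 says that (\ref{eq:free}) is asymptotically stable for every delay if
\begin{equation}\label{eq:AM}
|D| \mbox{ is Schur-Cohn}, \qquad
\bigl(\tilde A+|AD+G|\,(I-|D|)^{-1}\bigr)^T\one\ll 0 .
\end{equation}
By Gershgorin's theorem, (\ref{eq:AM}) also makes $A$ Hurwitz. This is the one section of \cite{AM} in which positivity is not assumed. The authors comment that positive neutral systems are difficult to characterise, and note that $AD+G$ can have negative entries even when $A$ is Metzler and $D,G\geq 0$.

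Part of the difficulty is the choice of initial data. Ngoc, Naito and Shin \cite{NNS} showed that a neutral equation which preserves the whole cone of nonnegative continuous functions must be retarded. Other work therefore uses smaller cones (\cite{WF}, \cite{KW}), or asks that a particular representation of (\ref{eq:free}) be positive. The differential-difference representation used in \cite{AM} is positive when
\begin{equation}\label{eq:test1}
A \mbox{ is Metzler},\qquad D\geq 0,\qquad AD+G\geq 0 .
\end{equation}
The feedback representation of Ebihara, Nishio and Hagiwara \cite{ENH} (see also \cite[Section 8]{Briat}) leads instead to
\begin{equation}\label{eq:test2}
A \mbox{ is Metzler},\qquad D\geq 0,\qquad DA+G\geq 0 .
\end{equation}
These conditions are different, but both imply a property of the equation itself: for every delay, nonnegative forcing from rest gives a nonnegative solution. This is the property used in comparison arguments. For retarded systems with Hurwitz $A$ it is equivalent to the sign criterion above. What is the exact criterion for neutral systems?

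Our aim is to show that no effective criterion exists. Theorem \ref{thm:main} states that this property is undecidable for rational matrices of a fixed size, even when $A$ is Metzler, $D$ and $G$ are nonnegative, $D$ is fixed, and (\ref{eq:AM}) holds. The result concerns positivity for all delays. We make no claim about one prescribed delay.

The closest results that we know are of two kinds. For delay-free systems, nonnegativity of $c^Te^{At}b$ is shown to be NP-hard in \cite{BDJB}, where its decidability is left open. Undecidability is known for boundedness of discrete-time switched systems \cite{BT}, including systems with switching delays \cite{JDD}. In those results the switching signal supplies arbitrary products of matrices. System (\ref{eq:free}) has no such signal, and we must encode a computation using only the time and the length of the delay. Section \ref{sec:pos} reduces positivity to an inequality in two variables, Section \ref{sec:code} constructs the encoding, and Sections \ref{sec:ret} and \ref{sec:neut} realise it by retarded and neutral systems.

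\section{Positivity and the Fundamental Matrix}
\label{sec:pos}
Consider the forced system
\begin{equation}\label{eq:sys}
\frac{d}{dt}\bigl(x(t)-Dx(t-\tau)\bigr)=Ax(t)+Gx(t-\tau)+u(t),\qquad t\geq 0,
\end{equation}
where $A,G,D\in\RR^{n\times n}$, $\tau>0$ and $u$ is piecewise continuous. Solutions are continuous functions satisfying the integrated equation. Each continuous initial function $x_0$ determines exactly one solution, by the method of steps.

\begin{definition}\label{def:pos}
System (\ref{eq:sys}) is \emph{positive for the delay} $\tau$ if $x_0=0$ and $u\geq 0$ imply $x(t)\geq 0$ for all $t\geq 0$. It is \emph{positive independently of delay} if this holds for every $\tau>0$.
\end{definition}

\textbf{Remark:} The definition covers every possible choice of a cone of nonnegative initial data. Indeed, (\ref{eq:sys}) is positive for the delay $\tau$ if and only if there is a nonempty set $\mathcal K$ of nonnegative functions such that $x_0\in\mathcal K$ and $u\geq 0$ imply $x_t\in\mathcal K$ for all $t\geq0$. Given such a set, fix $x_0\in\mathcal K$, apply the input $\lambda u$, divide the solution by $\lambda$ and let $\lambda\to\infty$. Conversely, for a positive system one can take the closed convex cone of initial functions whose unforced solutions are nonnegative on $[-\tau,\infty)$.

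Put $\Delta(s,z)=s(I-zD)-A-zG$. As a power series in $z$,
\begin{equation}\label{eq:series}
\Delta(s,z)^{-1}=\sum_{k\geq 0}z^k\bigl[(sI-A)^{-1}(sD+G)\bigr]^k(sI-A)^{-1}.
\end{equation}
The coefficient of $z^k$ is a strictly proper rational matrix whose poles are eigenvalues of $A$. It is therefore the Laplace transform of a matrix $X_k(t)$ of exponential polynomials. We call $X_0,X_1,\ldots$ the \emph{kernels} of the triple $(A,G,D)$. They do not depend on $\tau$. Replacing $(s,z)$ by $(s+\beta,\rho z)$ shows that
\begin{equation}\label{eq:scale}
\bigl(A-\beta I,\ \rho(G+\beta D),\ \rho D\bigr)
\quad\mbox{has the kernels}\quad \rho^ke^{-\beta t}X_k(t).
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $A$ be Hurwitz and $b,c\in\RR^n$. The following are equivalent.
\begin{itemize}
\item[(i)] For every $\tau>0$ and every scalar input $u_0\geq 0$, the solution of (\ref{eq:sys}) with $x_0=0$ and $u=bu_0$ satisfies $c^Tx(t)\geq 0$ for all $t\geq 0$.
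\item[(ii)] $c^TX_k(t)b\geq 0$ for all $k\in\NN$ and $t\geq 0$.
\end{itemize}
In particular, (\ref{eq:sys}) is positive independently of delay if and only if all its kernels are nonnegative on $[0,\infty)$.
\end{lemma}

\textbf{Proof:}
Define functions $x^{(k)}$, vanishing for $t\leq 0$, by
$$
\dot x^{(0)}=Ax^{(0)}+u,\qquad
\frac{d}{dt}\bigl(x^{(k)}-Dx^{(k-1)}\bigr)=Ax^{(k)}+Gx^{(k-1)} .
$$
By (\ref{eq:series}), $x^{(k)}$ is the convolution $X_k*u$. The locally finite sum $\sum_k x^{(k)}(t-k\tau)$ solves (\ref{eq:sys}) with $x_0=0$. Hence $x=X^\tau*u$, where
$$
X^\tau(t)=\sum_{0\leq k\leq t/\tau}X_k(t-k\tau)
$$
is the fundamental matrix. Since $X^\tau$ is right continuous, (i) holds if and only if $c^TX^\tau(t)b\geq 0$ for all $\tau>0$ and $t\geq 0$. Thus (ii) implies (i).

For the converse, fix $k$ and $t$. If $\tau>t$, then
$$
X^\tau(k\tau+t)=X_k(t)+\sum_{j<k}X_j\bigl(t+(k-j)\tau\bigr).
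$$
As $A$ is Hurwitz, the last sum tends to zero as $\tau\to\infty$, and (ii) follows. The final assertion is obtained by taking coordinate vectors for $b$ and $c$.

\textbf{Remark:} The identities
\begin{eqnarray*}
(sI-A)^{-1}(sD+G)&=&D+(sI-A)^{-1}(AD+G),\\
(sD+G)(sI-A)^{-1}&=&D+(DA+G)(sI-A)^{-1}
\end{eqnarray*}
show that either of (\ref{eq:test1}) and (\ref{eq:test2}) makes all kernels nonnegative. In the two cases below, the first two kernels already settle the question.

\begin{example}
Let $A$ be Hurwitz. If $D=0$, then $X_0(t)=e^{At}$ and $X_1(t)=tG+O(t^2)$. So the system is positive independently of delay exactly when $A$ is Metzler and $G\geq 0$. If $n=1$, then
$$
X_1(t)=\bigl(D+(AD+G)t\bigr)e^{At},
$$
and (\ref{eq:test1}) is necessary and sufficient. For instance, $A=-1$, $G=0$, $D=1/4$ satisfy (\ref{eq:AM}) and $D,G\geq0$, but the system is not positive for large delays.
\end{example}

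\section{Encoding a Diophantine Equation}
\label{sec:code}
The Davis-Putnam-Robinson-Matiyasevich theorem \cite{Mat} states that every recursively enumerable subset of $\NN$ has the form
$$
\mathcal S=\{a\in\NN:\ P(a,\nu_1,\ldots,\nu_r)=0 \mbox{ for some } \nu_1,\ldots,\nu_r\in\mathbb Z\},
$$
where $P$ is a polynomial with integer coefficients. We fix such a polynomial $P$, of degree $d\geq 1$, for which $\mathcal S$ is the halting set. Constants denoted by $C,C_0,C_1,\ldots$ may depend on $P$, but never on $a$.

\subsection{A Trigonometric Inequality}
The use of sines to convert Diophantine equations into real inequalities is due to Richardson \cite{Rich}, and the elimination of the constant $\pi$ from such constructions is treated in \cite[Chapter 9]{Mat} and \cite{Lacz}. We need a version in which no sine occurs inside another. It rests on a simple observation: if $\xi$ and $\xi^2$ are both close to integers, then so is $2\xi$ times the distance from $\xi$ to the nearest integer.

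Let $h=2^{r+1}$. For $\xi,y>0$ and $0\leq j\leq r+1$, put
$$
\xi_j=\xi^{2^j},\qquad v_j=v_j(\xi,y)=\frac{2\xi_j\sin(y\xi_j)}{y},
$$
and define
\begin{eqnarray}
T_a(\xi,y)&=&4P(v_0,\ldots,v_r)^2+4(v_0-a)^2+\xi^{-1}\sum_{j=0}^{r+1}v_j^{2d}\nonumber\\
&&{}+\xi^{4h+2}\sin^2y+(y-3)^2-1. \label{eq:T}
\end{eqnarray}

\begin{lemma}\label{lem:trig}
There is a number $\xi_*\geq 1$ such that the following hold for all $a\in\NN$.
\begin{itemize}
\item[(i)] If $a\notin\mathcal S$, then $T_a(\xi,y)\geq 0$ whenever $\xi\geq\xi_*$ and $y>0$.
\item[(ii)] If $a\in\mathcal S$, there is a sequence of values $\xi\to\infty$ along which $T_a(\xi,y)\to(\pi-3)^2-1$, for any choice of $y=y(\xi)$ with $|y-\pi|\leq\xi^{-2h-2}$.
\end{itemize}
\end{lemma}

\textbf{Proof:}
Differentiation in $y$ gives
\begin{equation}\label{eq:lip}
|v_j(\xi,y)-v_j(\xi,\pi)|\leq 2\xi^{2h}|y-\pi|\qquad(\xi\geq1,\ 2\leq y\leq 4).
\end{equation}
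If $\xi_j=N_j+\varepsilon_j$ with integers $N_j$, then
\begin{equation}\label{eq:vj}
v_j(\xi,\pi)=(-1)^{N_j}\frac{2}{\pi}\,\xi_j\sin(\pi\varepsilon_j)
=(-1)^{N_j}2\xi_j\varepsilon_j+O(\xi_j|\varepsilon_j|^3).
\end{equation}
Moreover, $\xi_{j+1}=\xi_j^2$ implies
\begin{equation}\label{eq:square}
N_{j+1}-N_j^2=2\xi_j\varepsilon_j-\varepsilon_j^2-\varepsilon_{j+1},\qquad 0\leq j\leq r.
\end{equation}

For (i), suppose that $\xi\geq 1$ and $T_a(\xi,y)<0$. Each nonnegative term in (\ref{eq:T}) is then less than one. In particular $2<y<4$ and $|\sin y|<\xi^{-2h-1}$, so $|y-\pi|\leq 2\xi^{-2h-1}$. Hence the left side of (\ref{eq:lip}) is at most $4/\xi$. Also $|v_j|<\lambda$ for $0\leq j\leq r+1$, where $\lambda=\xi^{1/(2d)}\in[1,\xi^{1/2}]$.

Let $N_j$ be an integer nearest to $\xi_j$. Then $|\sin(\pi\varepsilon_j)|\geq 2|\varepsilon_j|$, and the first equality in (\ref{eq:vj}) yields $\varepsilon_j=O(\lambda/\xi_j)$. By (\ref{eq:lip})--(\ref{eq:square}), the integers $\nu_j=(-1)^{N_j}(N_{j+1}-N_j^2)$ satisfy
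$$
v_j-\nu_j=O(\lambda/\xi),\qquad 0\leq j\leq r .
$$
Consequently
$$
P(v_0,\ldots,v_r)-P(\nu_0,\ldots,\nu_r)=O(\lambda^d/\xi)=O(\xi^{-1/2}).
$$
The implied constants depend only on $P$. We also have $|P(v_0,\ldots,v_r)|<1/2$ and $|v_0-a|<1/2$. If $\xi$ is at least a suitable constant $\xi_*$, the integers $P(\nu_0,\ldots,\nu_r)$ and $\nu_0-a$ must therefore vanish, so that $a\in\mathcal S$.

For (ii), let $(\nu_0,\ldots,\nu_r)$ be an integer zero of $P$ with $\nu_0=a$. Given a large integer $N_0$, define
$$
N_{j+1}=N_j^2+(-1)^{N_j}\nu_j\quad(0\leq j\leq r),\qquad \xi=N_{r+1}^{1/h}.
$$
All of these numbers tend to infinity with $N_0$. The differences $\varepsilon_j=\xi_j-N_j$ satisfy $\varepsilon_{r+1}=0$ and
$$
\varepsilon_j(\xi_j+N_j)=\varepsilon_{j+1}+(-1)^{N_j}\nu_j .
$$
Downward induction shows that each $\xi_j\varepsilon_j$ stays bounded as $N_0\to\infty$. It follows from (\ref{eq:lip})--(\ref{eq:square}) that $v_j\to\nu_j$ for $j\leq r$ and that $v_{r+1}\to0$. The first four terms of (\ref{eq:T}) therefore tend to zero, which proves (ii).

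\subsection{Rational Generating Functions}
Let $\mathcal R$ be the set of functions
$$
F(k,t)=\sum_{j\geq0}f_{jk}\frac{t^j}{j!},\qquad k\in\NN,\ t\geq 0,
$$
whose generating series has the form
\begin{equation}\label{eq:gen}
\hat F(w,z):=\sum_{j,k\geq0}f_{jk}w^jz^k=\frac{p(w,wz)}{q(w,wz)},
\end{equation}
with $p,q\in\QQ[w_1,w_2]$ and $q(0,0)=1$. In Section \ref{sec:ret} these functions will be expressed through the kernels of retarded systems.

The set $\mathcal R$ is a vector space over $\QQ$. The functions $kF$, $tF$ and $\partial_t(tF)$ have the series
$$
z\partial_z\hat F,\qquad w(\hat F+w\partial_w\hat F),\qquad \hat F+w\partial_w\hat F,
$$
which are again of the form (\ref{eq:gen}). Hence $\mathcal R$ is closed under $F\mapsto\partial_t(tF)$ and under multiplication by elements of $\QQ[k,t]$.

We use two kinds of members of $\mathcal R$. First, for rational $\lambda$ and $\mu$, the function $(t^k/k!)\lambda^ke^{\mu t}$ has the series $1/(1-\mu w-\lambda wz)$. Second, for a complex polynomial $g$, write $g(w)^k=\sum_jg_{kj}w^j$ and set
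\begin{equation}\label{eq:Y}
Y_g(k,t)=\sum_{j}g_{kj}\frac{k!\,t^j}{(k+j)!}.
\end{equation}
The function $(t^k/k!)Y_g(k,t)$ has the series $1/(1-wzg(w))$. Its real and imaginary parts therefore belong to $\mathcal R$ when $g$ has coefficients in $\QQ(i)$.

The next lemma shows that $Y_g$ can imitate an oscillation with a prescribed polynomial phase near the ray $t=k$. The contour estimate is of the kind used in analytic depoissonization \cite{JS}.

\begin{lemma}\label{lem:phase}
Let $l\geq 2$ be an integer and let $\psi(\delta)$ be a real polynomial divisible by $\delta^{l+2}$. Put
$$
g(w)=1+i\eta\,\psi(w-1)-\eta(w-1)^{2l}.
$$
For every sufficiently small $\eta>0$ there are $C,\delta_0>0$ such that
\begin{equation}\label{eq:phase}
\bigl|Y_g(k,k(1+\delta))-e^{i\eta k\psi(\delta)}\bigr|
\leq C\bigl(k^{-1}+k^{1/2}|\delta|^l+k\delta^{2l}\bigr)
\end{equation}
for all integers $k\geq1$ and all real $\delta$ with $|\delta|\leq\delta_0$.
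\end{lemma}

\textbf{Proof:}
Let
$$
Q_k(\theta)=\frac{k!}{2\pi k^k}\exp\bigl(ke^{i\theta}-ik\theta\bigr),\qquad |\theta|\leq\pi .
$$
Expanding the exponential gives $\int_{-\pi}^{\pi}Q_k(\theta)e^{-ij\theta}d\theta=k!\,k^j/(k+j)!$ for $j\in\NN$. Thus $Q_k$ has integral one, and
\begin{equation}\label{eq:contour}
Y_g(k,k(1+\delta))=\int_{-\pi}^{\pi}Q_k(\theta)\,g(1+\zeta)^k\,d\theta,
\qquad \zeta=(1+\delta)e^{-i\theta}-1 .
\end{equation}
The inequalities $k!\leq k^{k+1/2}e^{1-k}$ and $1-\cos\theta\geq\theta^2/5$ show that
\begin{equation}\label{eq:Q}
|Q_k(\theta)|\leq k^{1/2}e^{-k\theta^2/5}.
\end{equation}

Assume that $|\delta|\leq1$ and $\eta\leq 1/2$. Then $|\zeta-\delta|\leq2|\theta|$. The polynomial $(g-1)/\eta$ does not depend on $\eta$ and vanishes to order at least $l+2$ at $w=1$. Integrating its derivative along a segment, we obtain
\begin{equation}\label{eq:gdiff}
|g(1+\zeta)-g(1+\delta)|\leq C_0\eta\bigl(|\delta|^{l+1}|\theta|+|\theta|^{l+2}\bigr)
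\leq C_1\eta\bigl(\delta^{2l+2}+\theta^2\bigr).
\end{equation}
Since $1-\eta\delta^{2l}\geq1/2$, we also have, after enlarging $C_1$,
$$
|g(1+\delta)|\leq1-\eta\delta^{2l}+\eta^2\psi(\delta)^2\leq1-\eta\delta^{2l}+C_1\eta\delta^{2l+2}.
$$
Here $C_0$ and $C_1$ do not depend on $\eta$. Take $\eta\leq1/(10C_1)$, and choose $\delta_0\leq 1$ with $2C_1\delta_0^2\leq1$. For $|\delta|\leq\delta_0$ it follows that
$$
|g(1+\delta)|\leq1,\qquad |g(1+\zeta)|\leq1+\theta^2/10\leq e^{\theta^2/10}.
$$
The first inequality in (\ref{eq:gdiff}) now gives
$$
|g(1+\zeta)^k-g(1+\delta)^k|\leq C_0k\bigl(|\delta|^{l+1}|\theta|+|\theta|^{l+2}\bigr)e^{k\theta^2/10}.
$$
Combining this with (\ref{eq:contour}) and (\ref{eq:Q}), we find that
$$
|Y_g(k,k(1+\delta))-g(1+\delta)^k|\leq C\bigl(k^{1/2}|\delta|^{l+1}+k^{-l/2}\bigr).
$$
Finally, $g(1+\delta)$ and $e^{i\eta\psi(\delta)}$ lie in the closed unit disc and differ by $O(\delta^{2l})$. Their $k$th powers therefore differ by $O(k\delta^{2l})$, and (\ref{eq:phase}) follows.

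We can now transfer Lemma \ref{lem:trig} to the class $\mathcal R$.

\begin{theorem}\label{thm:code}
There are $F^{(0)},F^{(1)},F^{(2)}\in\mathcal R$, with $\partial_tF^{(j)}\in\mathcal R$ and $F^{(j)}(k,0)=0$, such that for each $a\in\NN$ the function
$$
F_a=F^{(0)}+aF^{(1)}+a^2F^{(2)}
$$
has the following properties.
\begin{itemize}
\item[(i)] If $a\notin\mathcal S$, then $F_a(k,t)\geq0$ for all $k\in\NN$ and $t\geq0$.
\item[(ii)] If $a\in\mathcal S$, there are arbitrarily large $k$ for which $F_a(k,t)\leq-1$ at some $t\geq k$.
\end{itemize}
\end{theorem}

\textbf{Proof:}
Writing the sines in (\ref{eq:T}) as exponentials, we have
$$
T_a(\xi,y)=\sum_{\phi\in\mathcal P}\Gamma_\phi(a,\xi,y)\,e^{iy\phi(\xi)} .
$$
Here $\mathcal P$ is a finite set of integer polynomials of degree at most $h$, and each $\Gamma_\phi\in\QQ(i)[a,\xi^{\pm1},y^{\pm1}]$ has degree at most two in $a$. Choose $L\in\NN$ such that
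\begin{equation}\label{eq:Gamma}
\sum_{\phi\in\mathcal P}|\Gamma_\phi|\leq C(1+a^2)(\xi+\xi^{-1})^L(y+y^{-1})^L\qquad(\xi,y>0),
\end{equation}
and put
$$
R=2h+2L+4,\qquad l=R+2L+2,\qquad \psi_\phi(\delta)=\delta^{2R}\phi(\delta^{-2}).
$$
As $2R-2h=l+2$, Lemma \ref{lem:phase} applies to every $\psi_\phi$. Fix a rational $\eta\in(0,1)$ and a positive $\delta_0\leq\xi_*^{-1/2}$ that serve for all $\phi\in\mathcal P$, and denote the resulting functions (\ref{eq:Y}) by $Y_\phi$.

For $k\geq1$ and $t\geq0$ with $t\neq k$, set
\begin{equation}\label{eq:subst}
\delta=\frac{t-k}{k},\qquad \xi=\delta^{-2},\qquad y=\eta k\delta^{2R},
\end{equation}
so that $\eta k\psi_\phi(\delta)=y\phi(\xi)$. Define
$$
T_a^*(k,t)=\mathrm{Re}\sum_{\phi\in\mathcal P}\Gamma_\phi(a,\xi,y)Y_\phi(k,t),
\qquad \Theta=(1+a^2)(y+y^{-1})^{L+1}.
$$

Suppose first that $0<|\delta|\leq\delta_0$. Then $\xi\geq\xi_*\geq1$, and
$$
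k^{-1}=\eta y^{-1}\xi^{-R},\qquad k\delta^{2l}=\eta^{-1}y\,\xi^{-2L-2}.
$$
The right side of (\ref{eq:phase}) is thus at most $C(y+y^{-1})\xi^{-L-1}$. By (\ref{eq:Gamma}) there is a positive integer $C_2$ with
\begin{equation}\label{eq:near}
|T_a^*(k,t)-T_a(\xi,y)|\leq C_2\Theta\,\delta^2\qquad(0<|\delta|\leq\delta_0).
\end{equation}

Suppose next that $|\delta|\geq\delta_0$. Then $\xi+\xi^{-1}\leq\delta_0^{-2}+(1+t)^2$. Since $k!/(k+j)!\leq1/j!$, formula (\ref{eq:Y}) gives $|Y_g(k,t)|\leq\|g\|^ke^t$, where $\|g\|$ is the sum of the moduli of the coefficients of $g$. Hence $|T_a^*|\leq\Theta e^{C_3(k+t)}$ for some $C_3>0$. Take an integer $\mu\geq2C_3(1+2/\delta_0)$, and choose $\delta_\pm\in[\delta_0/3,\delta_0/2]$ so that the numbers $\lambda_\pm=e^{\mp\mu-\mu\delta_\pm}$ are rational. Let
$$
E(k,t)=\lambda_+^ke^{\mu t}+\lambda_-^ke^{-\mu t}
=e^{\mu k(\delta-\delta_+)}+e^{\mu k(-\delta-\delta_-)} .
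$$
For $|\delta|\geq\delta_0$ we have $E\geq e^{\mu k|\delta|/2}$ and $k+t\leq k|\delta|(1+2/\delta_0)$. Therefore
\begin{equation}\label{eq:far}
|T_a^*(k,t)|\leq\Theta E(k,t)\qquad(|\delta|\geq\delta_0).
\end{equation}
On the other hand, $E\to0$ when $k\to\infty$ and $\delta\to0$.

Now put
$$
W_a=T_a^*+\Theta\,(C_2\delta^2+E),\qquad
H_a=\bigl(k(t-k)\bigr)^{2K}\frac{t^k}{k!}\,W_a,\qquad F_a=tH_a .
$$
The quantities (\ref{eq:subst}) are Laurent monomials in $k$ and $t-k$. For a large enough integer $K$, the function $H_a$ is consequently a linear combination of
$$
\frac{t^k}{k!}\,\mathrm{Re}\,Y_\phi,\qquad \frac{t^k}{k!}\,\mathrm{Im}\,Y_\phi,\qquad
\frac{t^k}{k!},\qquad \frac{t^k}{k!}\,E,
$$
with coefficients in $\QQ[a,k,t]$ that are divisible by $k(t-k)$ and have degree at most two in $a$. This expression extends $H_a$ by zero to $k=0$ and to $t=k$. It also shows that the coefficients of $1,a,a^2$ in $H_a$ lie in $\mathcal R$. The closure properties of $\mathcal R$ now give the stated form of $F_a$.

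If $a\notin\mathcal S$, then $W_a\geq T_a\geq0$ for $0<|\delta|\leq\delta_0$, by (\ref{eq:near}) and Lemma \ref{lem:trig}. For $|\delta|\geq\delta_0$ we have $W_a\geq0$ by (\ref{eq:far}). This proves (i).

If $a\in\mathcal S$, let $\xi$ run through the sequence in Lemma \ref{lem:trig}(ii). Let $k$ be an integer nearest to $\pi\xi^R/\eta$, and put $t=k(1+\xi^{-1/2})$. Then (\ref{eq:subst}) returns this value of $\xi$, together with a value of $y$ such that $|y-\pi|\leq\xi^{-R}\leq\xi^{-2h-2}$. Along the sequence, $\Theta$ is bounded while $\delta$ and $E$ tend to zero. By (\ref{eq:near}),
$$
W_a\to(\pi-3)^2-1<0 .
$$
Since $t-k\to\infty$ and $t^k/k!\geq1$, it follows that $F_a\to-\infty$. This proves (ii).

\section{Retarded Systems with an Output}
\label{sec:ret}
We next express the members of $\mathcal R$ through kernels. This is a standard realisation argument for series in two variables (compare \cite{FM}); the proof is included for completeness.

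\begin{lemma}\label{lem:real}
Let $\mathcal F$ be a finite subset of $\mathcal R$. There exist an integer $m\geq1$, matrices $A_0,G_0\in\QQ^{m\times m}$ and vectors $c_0,b_F\in\QQ^m$ such that
$$
F(k,t)=c_0^TZ_k(t)\,b_F\qquad(F\in\mathcal F),
$$
where the $Z_k$ are the kernels of $(A_0,G_0,0)$.
\end{lemma}

\textbf{Proof:}
Write the series (\ref{eq:gen}) with a common denominator $q$ and numerators $p_F$. Let $\mathcal V$ be the space of polynomials in $\QQ[w_1,w_2]$ whose degree does not exceed the largest degree among $q$ and the $p_F$. For $p\in\mathcal V$, the polynomial $p-p(0,0)q$ has no constant term. We may therefore choose linear maps $A_0,G_0$ of $\mathcal V$ into itself such that
$$
p=p(0,0)\,q+w_1A_0p+w_2G_0p\qquad(p\in\mathcal V).
$$
Fix a basis of $\mathcal V$. Let $c_0^T$ represent $p\mapsto p(0,0)$, and let $\omega^T$ be the row of power series representing $p\mapsto p/q$. Division by $q$ gives $\omega^T=c_0^T+\omega^T(w_1A_0+w_2G_0)$. If $b_F$ is the coordinate vector of $p_F$, then
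$$
\hat F(w,z)=c_0^T(I-wA_0-wzG_0)^{-1}b_F .
$$
The Laplace transform of $F(k,\cdot)$ is the coefficient of $z^k$ in
$$
s^{-1}\hat F(1/s,z)=c_0^T(sI-A_0-zG_0)^{-1}b_F,
$$
which is the assertion.

A system with a scalar input and a scalar output is \emph{externally positive} if every nonnegative input, applied from rest, produces a nonnegative output.

\begin{theorem}\label{thm:ret}
There are fixed rational matrices $A,G$ and a fixed rational vector $c$ with the following properties. The system
$$
\dot x(t)=Ax(t)+Gx(t-\tau)+b\,u_0(t)
$$
is asymptotically stable for every delay when $u_0=0$. No algorithm decides, given a rational vector $b$, whether this system with the output $c^Tx$ is externally positive for every $\tau>0$.
\end{theorem}

\textbf{Proof:}
Apply Lemma \ref{lem:real} to $F^{(0)},F^{(1)},F^{(2)}$. Take $A=A_0-\beta I$, $G=G_0$ and $c=c_0$, with an integer $\beta$ so large that (\ref{eq:AM}) holds for $D=0$. Given $a$, let $b=\sum_{j=0}^2a^jb_{F^{(j)}}$. By (\ref{eq:scale}), the kernels of $(A,G,0)$ satisfy $c^TX_k(t)b=e^{-\beta t}F_a(k,t)$. Lemma \ref{lem:kernel} and Theorem \ref{thm:code} show that the system is externally positive for every delay if and only if $a\notin\mathcal S$.

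\textbf{Remark:} The constants in Section \ref{sec:code} do not have to be calculated. They affect only finitely many rational numbers, which are independent of $a$ and form a fixed part of the reduction.

\section{Neutral Systems}
\label{sec:neut}
Theorem \ref{thm:ret} concerns one linear combination of the entries of the kernels, whereas Definition \ref{def:pos} involves all the entries. We now use the neutral term to place $F_a$ in one entry while keeping the others nonnegative. A dominant positive mode is added to the retarded system, and its contribution is cancelled in just one corner of the fundamental matrix.

\begin{theorem}\label{thm:main}
There exist an integer $n$ and a nonnegative matrix $D_*\in\QQ^{n\times n}$ with the following property. Fix any rational $\rho\in(0,1)$ and let $D=\rho D_*$. From $a\in\NN$ one can compute a Metzler matrix $A\in\QQ^{n\times n}$ and a nonnegative matrix $G\in\QQ^{n\times n}$, satisfying (\ref{eq:AM}), such that (\ref{eq:sys}) is positive independently of delay if and only if $a\notin\mathcal S$. In particular, delay-independent positivity is undecidable in this class of systems.
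\end{theorem}

\textbf{Proof:}
Apply Lemma \ref{lem:real} to the six functions $F^{(j)}$ and $\partial_tF^{(j)}$. This gives fixed $A_0,G_0,c_0$ and a rational vector $b_0$, depending polynomially on $a$, such that
\begin{equation}\label{eq:b0}
c_0^TZ_k(t)b_0=\partial_tF_a(k,t)+F_a(k,t).
\end{equation}
Let $\Pi=\one\one^T/(m+1)$ be the averaging matrix of order $m+1$, and put
$$
U=\begin{pmatrix}I_m\\-\one^T\end{pmatrix},\qquad
V=\begin{pmatrix}I_m&0\end{pmatrix}(I-\Pi).
$$
Then $VU=I$, $UV=I-\Pi$, $\one^TU=0$ and $V\one=0$. For a positive integer $\alpha$, define
$$
A_1=U(A_0-\alpha I)V=UA_0V-\alpha I+\alpha\Pi,\qquad G_1=UG_0V .
$$
Write $\Psi=((s+\alpha)I-A_0-zG_0)^{-1}$. We have
$$
\Delta_1:=s(I-z\Pi)-A_1-zG_1=s(1-z)\Pi+U\Psi^{-1}V,
$$
and hence
\begin{equation}\label{eq:mid}
\Delta_1^{-1}=\frac{\Pi}{s(1-z)}+U\Psi V .
\end{equation}
Thus the kernels of $(A_1,G_1,\Pi)$ are $M_k(t)=\Pi+e^{-\alpha t}UZ_k(t)V$.

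We choose $\alpha$ to make these kernels nonnegative. For large $\alpha$ the matrix $A_1$ is Metzler, so $M_0(t)=e^{A_1t}\geq0$. Since $Z_0(t)=e^{A_0t}$ and $Z_k=Z_0*G_0Z_{k-1}$, we have in the Euclidean operator norm
$$
e^{-\alpha t}\|Z_k(t)\|\leq e^{-(\alpha-\|A_0\|)t}\frac{(\|G_0\|t)^k}{k!}
\leq\left(\frac{\|G_0\|}{\alpha-\|A_0\|}\right)^k
$$
for $\alpha>\|A_0\|$. All entries of $\Pi$ equal $1/(m+1)$. We can therefore fix $\alpha$, independently of $a$, so that $A_1$ is Metzler and $M_k(t)\geq0$ for all $k\in\NN$ and $t\geq0$.

By adding integer multiples of $\one$ to $Ub_0$ and to $V^Tc_0$, we obtain nonnegative vectors $b$ and $c$ with
$$
Vb=b_0,\qquad c^TU=c_0^T .
$$
The vector $c$ does not depend on $a$. Put $\gamma=\alpha+1$, $\kappa=c^T\Pi b$ and $n=m+3$. Using blocks of sizes $1$, $m+1$, $1$, define
$$
A_*=\begin{pmatrix}-\gamma&0&0\\ b&A_1&0\\0&0&0\end{pmatrix},\quad
G_*=\begin{pmatrix}\gamma&0&0\\-b&G_1&0\\-\kappa&0&0\end{pmatrix},\quad
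D_*=\begin{pmatrix}1&0&0\\ \one&\Pi&0\\1&c^T&0\end{pmatrix}.
$$
For this triple,
$$
\Delta(s,z)=\begin{pmatrix}
(s+\gamma)(1-z)&0&0\\
-(1-z)b-zs\one&\Delta_1&0\\
-z(s-\kappa)&-zsc^T&s
\end{pmatrix}.
$$
The inverse $\Phi=\Delta^{-1}$ is block lower triangular. By (\ref{eq:mid}), $\Delta_1^{-1}\one=\one/(s(1-z))$, and so
$$
\Phi_{11}=\frac1{(s+\gamma)(1-z)},\qquad \Phi_{22}=\Delta_1^{-1},\qquad \Phi_{33}=\frac1s,
$$
$$
\Phi_{21}=\frac{\Delta_1^{-1}b}{s+\gamma}+\frac{z\one}{(s+\gamma)(1-z)^2},\qquad
\Phi_{32}=zc^T\Delta_1^{-1}.
$$
Division by $s+\gamma$ corresponds to convolution with $e^{-\gamma t}$. As $M_k$, $b$ and $c$ are nonnegative, these five blocks are nonnegative in every kernel of $(A_*,G_*,D_*)$.

The remaining entry is
\begin{eqnarray*}
\Phi_{31}&=&zc^T\Phi_{21}+z\Phi_{11}-\frac{z\kappa}{s(s+\gamma)(1-z)}\\
&=&\frac{z}{s+\gamma}\left(c_0^T\Psi b_0+\frac1{1-z}+\frac{z\,c^T\one}{(1-z)^2}\right),
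\end{eqnarray*}
where the term containing $\kappa$ has cancelled the contribution of $\Pi$ to $c^T\Delta_1^{-1}b$. From (\ref{eq:b0}) and $F_a(k,0)=0$ we get
$$
\int_0^te^{-\gamma(t-\theta)}e^{-\alpha\theta}c_0^TZ_k(\theta)b_0\,d\theta
=e^{-\gamma t}\int_0^t\partial_\theta\bigl(e^\theta F_a(k,\theta)\bigr)d\theta
=e^{-\alpha t}F_a(k,t).
$$
Hence the lower left entry of the kernel of index $0$ is zero, and that of the kernel of index $k+1$ is
\begin{equation}\label{eq:corner}
e^{-\alpha t}\Bigl(F_a(k,t)+(1+k\,c^T\one)e^{-t}\Bigr).
\end{equation}
If $a\notin\mathcal S$, then (\ref{eq:corner}) is always nonnegative, by Theorem \ref{thm:code}(i). If $a\in\mathcal S$, then it is negative at some point by Theorem \ref{thm:code}(ii), because $(1+kc^T\one)e^{-t}<1$ for large $k$ and $t\geq k$. The kernels of $(A_*,G_*,D_*)$ are therefore all nonnegative if and only if $a\notin\mathcal S$.

It remains to arrange the signs and the stability condition. Set
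$$
A=A_*-\beta I,\qquad G=\rho(G_*+\beta D_*),\qquad D=\rho D_* .
$$
By (\ref{eq:scale}), this does not change the signs of the kernels. The matrix $A$ is Metzler. The matrix $D_*$ is nonnegative with spectral radius one, so $D$ is nonnegative and Schur-Cohn. Every negative entry of $G_*$ occupies a position where $D_*$ is positive, so $G\geq0$ for large $\beta$. Finally,
$$
AD+G=\rho(A_*D_*+G_*)
$$
does not depend on $\beta$, so (\ref{eq:AM}) also holds for large $\beta$. A suitable integer $\beta$ can be computed from $a$ by rational arithmetic. Then $A$ is Hurwitz, and Lemma \ref{lem:kernel} completes the proof.

One might hope to refine (\ref{eq:test1}) and (\ref{eq:test2}) into a hierarchy of linear or semidefinite programs that eventually certifies every positive system. The theorem excludes this as well.

\begin{corollary}
For rational triples $(A,G,D)$ with $A$ Hurwitz, delay-independent positivity is $\Pi^0_1$-complete, that is, many-one equivalent to the complement of the halting problem. Any computable sequence of decidable sufficient conditions for it fails to certify some system from Theorem \ref{thm:main} that is positive independently of delay.
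\end{corollary}

\textbf{Proof:}
By Lemma \ref{lem:kernel} and continuity, positivity fails if and only if some $X_k(t)$ with rational $t\geq0$ has a negative entry. These entries can be computed to any accuracy, so failure is recursively enumerable. Completeness follows from Theorem \ref{thm:main}. A sequence of conditions certifying all the positive systems in that theorem would allow us to enumerate $\NN\setminus\mathcal S$, which is impossible.

\section{Conclusions}
\label{sec:conc}
The difficulty noted in \cite{AM} cannot be removed by a sharper test. For neutral systems with one delay, positivity independent of the delay is undecidable, even for stable systems with $A$ Metzler and $D,G\geq0$. When $D=0$ every system in this class is positive, so an arbitrarily small neutral term makes a trivial question undecidable. For retarded systems, the same obstruction appears once external positivity is considered. The dimension in our construction is fixed but very large, and we have not tried to estimate it. The proof also relies on arbitrarily long delays, and it leaves open whether positivity is decidable when the delay is prescribed.

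\end{document}
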